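\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Ca}{C_\alpha}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\RLS}{R^\star_{\mathrm{LS}}}

\begin{document}

\title{A short proof of the oracle inequality for\\ Inverse Entropy-regularized Reinforcement Learning}
\author{Claude}
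\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In inverse entropy-regularized reinforcement learning, a reward can be estimated from one expert trajectory by fitting a policy with penalized maximum likelihood and projecting its logarithm. Belomestny, Naumov, Rubtsov and Samsonov proved a high-probability oracle inequality for this procedure using a spectral Bernstein inequality for Markov chains. We give a short, self-contained proof whose only tail bound is Markov's inequality. The Kullback--Leibler risk is bounded pointwise, at every state--action pair, with remainders of the form $\log(W/\T W)$, where $\T$ is the transition kernel and $W$ is explicit. Along the trajectory, each remainder sums to the logarithm of a mean-one martingale, up to a bounded term. The argument recovers the policy and reward bounds in full, with explicit constants. It also removes the conditions on the initial distribution and on the sample size.
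\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

Inverse reinforcement learning (IRL) asks which reward an observed agent is optimizing. When the agent's objective includes an entropy bonus, its policy determines the reward up to a shaping term \cite{cao}. Belomestny, Naumov, Rubtsov and Samsonov \cite{bnrs} single out the compatible reward of least norm. They estimate it by cloning the expert policy from one trajectory of length $N$ and applying an orthogonal projection to the fitted log-policy.

Their main statistical result, \cite[Theorem~4.5]{bnrs}, bounds the Kullback--Leibler risk of the policy and the squared error of the reward. Each bound consists of an approximation error and a complexity term of order $\tmix/N$, where $\tmix$ is the mixing time. The difficulty is to reach this fast rate with dependent data and a possibly misspecified model, without losing a logarithm to the dependence. This note gives an elementary proof of that theorem.

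\paragraph{Literature overview}
The proof in \cite{bnrs}, the only one we know, has the same plan as the analysis of behavior cloning from independent trajectories in \cite{tiapkin}. It bounds the variance of a log-likelihood ratio by the risk, applies Bernstein's inequality on a net, and solves the resulting quadratic inequality. The dependence is handled by three results of Paulin \cite{paulin}: a Bernstein inequality proved by spectral methods, a comparison of the pseudo spectral gap with the mixing time, and a change of initial distribution. The last of these requires a square-integrable initial density. Finite-sample guarantees for other IRL estimators appear in \cite{laan,schlaginhaufen}.

Concentration for Markov chains has received several simpler treatments, which one could try to insert into that plan. The Hoeffding inequalities of Glynn and Ormoneit \cite{glynn} and Kachaiev \cite{kachaiev} have short proofs, but do not see the variance and would give the rate $N^{-1/2}$. The elementary inequality of Huang and Li \cite{huang} has $\|f\|_2\|f\|_\infty$ in place of the variance and would give $N^{-2/3}$. Zhu \cite{zhu} obtains the full Bernstein form through a perturbed resolvent and a continuation argument for its positivity. Chung, Lam, Liu and Mitzenmacher \cite{chung} derive multiplicative Chernoff bounds for finite chains from the spectral expansion of a power of the kernel. These last two routes still pass through an $L_2$ gap and pay for the initial density. Our proof needs no general concentration inequality.

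The ingredients we use are classical. The martingale is that of Donsker and Varadhan \cite{dv}; see \cite{cerf} for another non-asymptotic use. Small powers of likelihood ratios are a standard route to fast rates \cite{zhang,erven}. Bounded solutions of Poisson's equation drive the proof in \cite{glynn}, and a constant plus such a solution is the first-order approximation to the eigenfunction of a tilted kernel studied in \cite{km}. Martingale methods for penalized likelihood are developed in \cite{aubert}. For regression, \cite{ziemann} separates a martingale term from a comparison of empirical and stationary risks, much as our two steps do. We keep from \cite{bnrs} the choice of net, the projection step, and a second-moment bound for log-likelihood ratios of a type going back at least to \cite{yang}; all three arguments are given below. What we add is the pointwise inequality that combines these ingredients.

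\paragraph{Main contributions.}
\begin{enumerate}[label=\textup{(\roman*)}]
\item We prove a deterministic inequality that compares the risks of two policies at each state--action pair (Proposition~\ref{prop:pointwise}). Its proof uses $\log x\le x-1$, a second-order bound on the exponential, and a geometric series.
\item Averaging it along the trajectory yields \cite[Theorem~4.5]{bnrs}. No spectral theory, blocking, coupling or change of initial distribution is involved, and there is no quadratic inequality to solve.
\item The resulting bound has explicit constants and holds for every initial distribution and every $N\ge1$.
\end{enumerate}
The ReLU rates and the guarantee for the computable estimator in \cite{bnrs} take the oracle inequality as an input. We do not revisit those deductions or the minimax lower bound.

\paragraph{Paper organization.}
Sections~\ref{sec:setup} and~\ref{sec:irl} describe the model and the estimators. Section~\ref{sec:guarantees} states the theorem and compares it with the original. Appendix~\ref{app:proof} contains the complete proof. Appendix~\ref{app:extensions} records two by-products, including a bound with leading constant one.

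\paragraph{Notation}
All functions are measurable. We write $\mu f=\int f\,d\mu$ for a measure $\mu$, $\T f(z)=\int f(z')\,\T(z,dz')$ for a kernel $\T$, and $\osc f=\sup f-\inf f$. For probability measures, $\|\mu-\nu\|_{\mathrm{TV}}=\sup_B|\mu(B)-\nu(B)|$, so that
\begin{equation}
\label{eq:tv}
|\mu f-\nu f|\le\|\mu-\nu\|_{\mathrm{TV}}\osc f .
\end{equation}
On a finite set, $\KL(p\mid q)=\sum_a p(a)\log(p(a)/q(a))$. By a \emph{test function} we mean a function with values in $[c,2c]$ for some $c>0$.

\section{Entropy-regularized reinforcement learning}
\label{sec:setup}

Fix a measurable state space $\mathsf S$, a finite action set $\mathsf A$, a transition kernel $\mathrm P(ds'\mid s,a)$, a discount factor $\gamma\in(0,1)$ and a temperature $\lambda>0$. A policy $\pi$ is a Markov kernel from $\mathsf S$ to $\mathsf A$. Given a reward $R$, the agent maximizes
\[
\E\sum_{n\ge0}\gamma^n\bigl(R(S_n,A_n)-\lambda\log\pi(A_n\mid S_n)\bigr).
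\]
The optimal policy is $\pi^\star(a\mid s)=\exp\{(Q^\star(s,a)-V^\star(s))/\lambda\}$, where
\[
Q^\star=R+\gamma\mathrm PV^\star,
\qquad
V^\star(s)=\lambda\log\sum_{a\in\mathsf A}e^{Q^\star(s,a)/\lambda};
\]
see \cite{haarnoja}. These formulas only motivate the target of estimation. In what follows, $\pi^\star$ may be any strictly positive policy, and no uniform lower bound on it is needed.

\section{Inverse Entropy-regularized Reinforcement Learning}
\label{sec:irl}

The definitions in this section are those of \cite{bnrs}. The data $Z_n=(S_n,A_n)$, $1\le n\le N$, form a Markov chain on $\mathsf Z=\mathsf S\times\mathsf A$ with kernel and invariant law
\begin{equation}
\label{eq:kernel}
\T\bigl((s,a),ds'\,da'\bigr)=\mathrm P(ds'\mid s,a)\,\pi^\star(da'\mid s'),
\qquad
\rho^\star(ds,da)=d_{\pi^\star}(ds)\,\pi^\star(da\mid s).
\end{equation}
The law of $Z_1$ is arbitrary. We denote empirical averages by $\rho_Nf=N^{-1}\sum_{n=1}^Nf(Z_n)$.

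\subsection{The canonical least-squares reward}

Put $r^\star=\lambda\log\pi^\star$. This function lies in $L_2(\rho^\star)$ because $x\log^2x$ is bounded on $(0,1]$. Define the shaping operator
\[
\mathcal M:L_2(d_{\pi^\star})\to L_2(\rho^\star),
\qquad
\mathcal Mf(s,a)=f(s)-\gamma\mathrm Pf(s,a).
\]
The formulas of Section~\ref{sec:setup} give $R=r^\star+\mathcal MV^\star$, so the reward is sought in $r^\star+\operatorname{Ran}(\mathcal M)$. By Jensen's inequality and invariance, $\mathrm P$ is a contraction between the two spaces. Hence $\|\mathcal Mf\|_{\rho^\star}\ge(1-\gamma)\|f\|_{d_{\pi^\star}}$, and $\operatorname{Ran}(\mathcal M)$ is closed. With $\Pi_{\mathcal M}$ the orthogonal projector onto it, the element of least norm in $r^\star+\operatorname{Ran}(\mathcal M)$ is
\begin{equation}
\label{eq:target}
\RLS=(\operatorname{Id}-\Pi_{\mathcal M})(\lambda\log\pi^\star).
\end{equation}

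\subsection{Policy and reward estimators}

For a non-empty class $\F$ of policies and a penalty $\mathcal R:\F\to[0,\infty]$, let
\begin{equation}
\label{eq:estimators}
\widehat\pi\in\argmin_{\pi\in\F}\bigl\{-\rho_N\log\pi+\mathcal R(\pi)\bigr\},
\qquad
\widehat R=(\operatorname{Id}-\Pi_{\mathcal M})(\lambda\log\widehat\pi).
\end{equation}
The risk of a policy and the penalized approximation error of the class are
\[
\K(\pi)=\int\KL\bigl(\pi^\star(\cdot\mid s)\mid\pi(\cdot\mid s)\bigr)\,d_{\pi^\star}(ds),
\qquad
\Delta(\F)=\inf_{\pi\in\F}\{\K(\pi)+\mathcal R(\pi)\}.
\]

\section{Statistical guarantees for the least-squares reward}
\label{sec:guarantees}

One condition concerns the chain and one concerns the class.

\begin{assumption}[Uniform geometric ergodicity]
\label{ass:mixing}
For some integer $\tmix\ge1$,
\[
\|\T^n(z,\cdot)-\rho^\star\|_{\mathrm{TV}}\le4^{-\lfloor n/\tmix\rfloor},
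\qquad z\in\mathsf Z,\quad n\ge1.
\]
\end{assumption}

\begin{assumption}
\label{ass:class}
All policies in $\F$ are bounded below by a constant $\alpha\in(0,1/|\mathsf A|]$. For some $D\ge1$ and $\Lambda>0$, the covering numbers of $\F$ satisfy
\[
\log\mathcal N(\varepsilon,\F,\|\cdot\|_\infty)\le D\log(\Lambda/\varepsilon),
\qquad 0<\varepsilon\le\Lambda.
\]
\end{assumption}

Given $\delta\in(0,1)$, put
\begin{equation}
\label{eq:rate}
\Ca=\log\frac1\alpha+2,
\qquad
t_N=D\log\frac{1+\Lambda N/\tmix}{\alpha}+\log\frac4\delta,
\qquad
\omega_N=\frac{\Ca\tmix t_N}{N}.
\end{equation}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:mixing} and~\ref{ass:class}, fix any law of $Z_1$, any $N\ge1$ and any $\delta\in(0,1)$. On an event of probability at least $1-\delta$, every minimizer $\widehat\pi$ in \eqref{eq:estimators} satisfies
\begin{align}
\K(\widehat\pi)&\le8\Delta(\F)+50\,\omega_N,
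\label{eq:policy}\\
\|\widehat R-\RLS\|_{\rho^\star}^2&\le\lambda^2\Ca\bigl(8\Delta(\F)+50\,\omega_N\bigr).
\label{eq:reward}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\begin{remark}[Comparison with the original statement]
Theorem~4.5 of \cite{bnrs} assumes in addition that $N\ge2\tmix$ and that the initial law $\rho_0$ satisfies $\mathfrak N_0=\int(d\rho_0/d\rho^\star)^2\,d\rho^\star<\infty$. It also takes $\F$ closed and $\mathcal R$ lower semicontinuous, which ensures that a minimizer exists. Its conclusions are
\[
\K(\widehat\pi)\lesssim\biggl(\sqrt{\Delta(\F)}+\sqrt{\frac{\mathfrak C_N(\delta)\tmix}{N}}\biggr)^2,
\qquad
\|\widehat R-\RLS\|_{\rho^\star}^2\lesssim\lambda^2\Ca\biggl(\Delta(\F)+\frac{\mathfrak C_N(\delta)\tmix}{N}\biggr),
\]
where
\[
\mathfrak C_N(\delta)=\Ca\biggl(D\log\frac{1+\Lambda N/\tmix}{\alpha}+\log\frac{\sqrt{2\mathfrak N_0}}{\delta}\biggr).
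\]
Since $\mathfrak N_0\ge1$, we have $\log(4/\delta)\le4\log(\sqrt{2\mathfrak N_0}/\delta)$, and so $\omega_N\le4\mathfrak C_N(\delta)\tmix/N$. Theorem~\ref{thm:main} therefore implies both conclusions with the absolute constant $200$. It also covers a deterministic start in a continuous state space, where $\rho_0$ has no density.
\end{remark}

The idea of the proof is as follows. For any test function $W$, the empirical average of $\log(W/\T W)$ is at most of order $1/N$ with high probability, whether or not the chain mixes. We may therefore add such terms to a pointwise inequality at little cost. One choice of $W$ replaces the observed log-likelihood ratio by conditional divergences. A second choice replaces these divergences by their stationary means. Because divergences are nonnegative, each replacement loses only constant factors.

\appendix

\section{Proof of Theorem \ref{thm:main}}
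\label{app:proof}

\subsection{The policy bound}
\label{app:policy}

We deduce \eqref{eq:policy} from the following two statements, which are proved in Appendix~\ref{app:auxiliary}.

\begin{proposition}
\label{prop:pointwise}
Under Assumptions~\ref{ass:mixing} and~\ref{ass:class}, for any $\pi,\bar\pi\in\F$ there are test functions $W_1,W_2$ such that, at every point of $\mathsf Z$,
\begin{equation}
\label{eq:pointwise}
\K(\pi)\le8\K(\bar\pi)+3\log\frac{\bar\pi}{\pi}
+18\Ca\log\frac{W_1}{\T W_1}+28\Ca\tmix\log\frac{W_2}{\T W_2}.
\end{equation}
\end{proposition}

\begin{lemma}
\label{lem:martingale}
For any test function $W$, any $t>0$ and any law of $Z_1$,
\[
\PP\Bigl(\rho_N\log\frac{W}{\T W}>\frac tN\Bigr)\le2e^{-t}.
\]
\end{lemma}

We may suppose that $\Delta(\F)<\infty$. Put $\zeta=\tmix/N$ and fix $\bar\pi\in\F$ with $\K(\bar\pi)+\mathcal R(\bar\pi)\le\Delta(\F)+\zeta/4$. Take a smallest cover of $\F$ by balls of radius
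\[
\varepsilon=\frac{\alpha\Lambda}{1+\Lambda/\zeta}\le\min\{\Lambda,\alpha\zeta\},
\]
and form $\F_0$ by choosing one member of $\F$ in each ball. Assumption~\ref{ass:class} and \eqref{eq:rate} give $4|\F_0|e^{-t_N}\le\delta$.

Apply Lemma~\ref{lem:martingale} with $t=t_N$ to the two test functions attached to each $\pi\in\F_0$, and average \eqref{eq:pointwise} over the sample. By a union bound, with probability at least $1-\delta$,
\begin{equation}
\label{eq:net}
\K(\pi)\le8\K(\bar\pi)+3\rho_N\log\frac{\bar\pi}{\pi}+46\,\omega_N
\qquad\text{for all }\pi\in\F_0.
\end{equation}
The logarithm is $\alpha^{-1}$-Lipschitz on $[\alpha,1]$, so some $\pi\in\F_0$ satisfies $\|\log\pi-\log\widehat\pi\|_\infty\le2\zeta$. Replacing this $\pi$ by $\widehat\pi$ changes each of $\K(\pi)$ and $\rho_N\log(\bar\pi/\pi)$ by at most $2\zeta$. Also $\rho_N\log(\bar\pi/\widehat\pi)\le\mathcal R(\bar\pi)$, by \eqref{eq:estimators} and $\mathcal R\ge0$. On the event \eqref{eq:net}, therefore,
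\[
\K(\widehat\pi)\le8\K(\bar\pi)+3\mathcal R(\bar\pi)+8\zeta+46\,\omega_N
\le8\Delta(\F)+10\zeta+46\,\omega_N .
\]
Finally $10\zeta\le4\omega_N$, because $\Ca t_N\ge2\log4>5/2$. This gives \eqref{eq:policy}.

\subsection{Proofs of the auxiliary statements}
\label{app:auxiliary}

\begin{proof}[Proof of Lemma~\ref{lem:martingale}]
Following \cite{dv}, write
\[
\prod_{n=1}^N\frac{W(Z_n)}{\T W(Z_n)}
=\frac{W(Z_1)}{\T W(Z_N)}\;\prod_{n=1}^{N-1}\frac{W(Z_{n+1})}{\T W(Z_n)}.
\]
The first factor on the right is at most $2$. The remaining product has mean one, by successive conditioning. Markov's inequality gives the claim.
\end{proof}

The next bound is used twice: for Proposition~\ref{prop:pointwise} and for the reward. It appears as \cite[Proposition~A.3]{bnrs}, and we prove it directly.

\begin{lemma}
\label{lem:moment}
If $p,q$ are positive probability vectors on $\mathsf A$ with $q\ge\alpha$, then $\E_p[\log^2(p/q)]\le\Ca\KL(p\mid q)$.
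\end{lemma}

\begin{proof}
Let $b=\log(1/\alpha)$. For $x\le b$ and $v\in[0,1)$ we have $e^{-vx}\ge e^{-vb}\ge(1-v)^b$. Taylor's formula then gives
\[
e^{-x}-1+x=x^2\int_0^1(1-v)e^{-vx}\,dv\ge\frac{x^2}{b+2}.
\]
Substitute $x=\log(p/q)\le b$ and integrate against $p$, using $\E_p[q/p]=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pointwise}]
Let $\ell=\log(\pi^\star/\pi)$ and $h=\T\ell$. By \eqref{eq:kernel},
\[
h(s,a)=\int\KL\bigl(\pi^\star(\cdot\mid s')\mid\pi(\cdot\mid s')\bigr)\,\mathrm P(ds'\mid s,a).
\]
The bound $\pi\ge\alpha$, invariance and Lemma~\ref{lem:moment} give, in turn,
\[
0\le h\le\Ca,\qquad\rho^\star h=\K(\pi),\qquad\T(\ell^2)\le\Ca h.
\]
Define $\bar\ell$ and $\bar h$ in the same way from $\bar\pi$. Then $g=\log(\bar\pi/\pi)=\ell-\bar\ell$ satisfies
\begin{equation}
\label{eq:g}
|g|\le\Ca,\qquad\T g=h-\bar h,\qquad\T(g^2)\le2\Ca(h+\bar h).
\end{equation}

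\emph{Step 1: a power of the likelihood ratio.}
Take $W_1=\exp(-g/(6\Ca))$, which is a test function since $e^{1/3}<2$. We use $\log y\le y-1$, then $e^{-x}\le1-x+x^2$ for $|x|\le1$, and then \eqref{eq:g}:
\[
\log\T W_1\le-\frac{h-\bar h}{6\Ca}+\frac{h+\bar h}{18\Ca}=-\frac{2h-4\bar h}{18\Ca}.
\]
Hence
\begin{equation}
\label{eq:step1}
18\Ca\log\frac{W_1}{\T W_1}\ge-3g+(2h-4\bar h).
\end{equation}

\emph{Step 2: a shifted solution of Poisson's equation.}
Let $f=h-4\bar h$, so that $\osc f\le5\Ca$, and put
\[
u=\sum_{n\ge0}(\rho^\star f-\T^nf).
\]
By \eqref{eq:tv} and Assumption~\ref{ass:mixing}, the $n$th term is at most $4^{-\lfloor n/\tmix\rfloor}\osc f$ in absolute value (trivially so for $n=0$). The series thus converges uniformly, and
\begin{equation}
\label{eq:poisson}
u-\T u=\rho^\star f-f,\qquad\|u\|_\infty\le\tfrac43\tmix\osc f .
\end{equation}
In particular $|u|\le7\Ca\tmix$, so $W_2=21\Ca\tmix+u$ is a test function with values in $[14\Ca\tmix,\,28\Ca\tmix]$. From $\log y\ge1-1/y$ we get
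\[
\log\frac{W_2}{\T W_2}\ge\frac{W_2-\T W_2}{W_2}
=\frac{\K(\pi)+4\bar h}{W_2}-\frac{h+4\K(\bar\pi)}{W_2}.
\]
Both numerators on the right are nonnegative. We may therefore replace $W_2$ by its upper bound in the first fraction and by its lower bound in the second. This yields
\begin{equation}
\label{eq:step2}
28\Ca\tmix\log\frac{W_2}{\T W_2}\ge\K(\pi)-8\K(\bar\pi)-(2h-4\bar h).
\end{equation}
The sum of \eqref{eq:step1} and \eqref{eq:step2} is \eqref{eq:pointwise}.
\end{proof}

\subsection{From the policy bound to the reward bound}

This step is as in \cite{bnrs}. The same orthogonal projector appears in \eqref{eq:target} and \eqref{eq:estimators}, and it has norm at most one. Applying Lemma~\ref{lem:moment} at each state, we obtain
\[
\|\widehat R-\RLS\|_{\rho^\star}^2
\le\lambda^2\Bigl\|\log\frac{\pi^\star}{\widehat\pi}\Bigr\|_{\rho^\star}^2
\le\lambda^2\Ca\K(\widehat\pi).
\]
So \eqref{eq:policy} implies \eqref{eq:reward}, and Theorem~\ref{thm:main} is proved. \qed

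\section{Further extensions}
\label{app:extensions}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\paragraph{Chains that do not mix.}
Assumption~\ref{ass:mixing} was used only to produce \eqref{eq:poisson}. The theorem therefore holds whenever \eqref{eq:poisson} has a solution for every bounded $f$, with some constant $\tau\ge1$ in the role of $\tmix$. This includes every irreducible finite chain, periodic or not, since $\operatorname{Id}-\T$ is then invertible on the functions of mean zero.

\paragraph{Leading constant one.}
Test functions that are closer to constants remove the factor $8$ in \eqref{eq:policy}.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\[
\K(\widehat\pi)\le\Delta(\F)+38\sqrt{\Delta(\F)\,\omega_N}+51\,\omega_N .
\]
\end{proposition}

\begin{proof}
Suppose that $\Delta(\F)<\infty$ and fix $\eta\in(0,1/3]$. In the proof of Proposition~\ref{prop:pointwise}, take instead
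\[
W_1=\exp\Bigl(-\frac{\eta g}{2\Ca}\Bigr),\qquad
f=(1-\eta)^2h-(1+\eta)^2\bar h,\qquad
W_2=1+\frac{\eta u}{3\Ca\tmix}.
\]
Now $\osc f\le20\Ca/9$, so \eqref{eq:poisson} gives $|W_2-1|\le\eta$. Both $W_1$ and $W_2$ are again test functions, and the two steps become
\begin{align*}
\frac{2\Ca}{\eta}\log\frac{W_1}{\T W_1}&\ge-g+(1-\eta)h-(1+\eta)\bar h,\\
\frac{3\Ca\tmix}{\eta}\log\frac{W_2}{\T W_2}&\ge\frac{(1-\eta)^2}{1+\eta}\K(\pi)-\frac{(1+\eta)^2}{1-\eta}\K(\bar\pi)-(1-\eta)h+(1+\eta)\bar h.
\end{align*}
Put $c=(1+\eta)/(1-\eta)^2$ and $\kappa=(1+\eta)^3/(1-\eta)^3$. Adding and averaging as in Appendix~\ref{app:policy}, we obtain in place of \eqref{eq:net}
\[
\K(\pi)\le\kappa\,\K(\bar\pi)+c\,\rho_N\log\frac{\bar\pi}{\pi}+\frac{5c\,\omega_N}{\eta}
\qquad\text{for all }\pi\in\F_0.
\]
Here $c\le\min\{3,\kappa\}$, and $\kappa\le1+21\eta\le8$ by convexity in $\eta$. The rest of Appendix~\ref{app:policy} gives
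\[
\K(\widehat\pi)\le\kappa\,\Delta(\F)+10\zeta+\frac{15\,\omega_N}{\eta}
\le(1+21\eta)\Delta(\F)+\frac{17\,\omega_N}{\eta}.
\]
The deterministic choice $\eta=\sqrt{\omega_N}\big/\bigl(\sqrt{\Delta(\F)}+3\sqrt{\omega_N}\bigr)$ completes the proof.
\end{proof}

\end{document}
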